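# τ-Ratio Fair Clustering for Any Number of Clusters and Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** A clustering into $k$ parts is τ-ratio fair if every part contains a $\tau_\ell$ fraction of every protected group $\ell$. Gupta, Ghalme, Krishnan and Jain introduced this notion, stated an approximation ratio exponential in $k$, and asked for a constant. We show that their algorithm has unbounded ratio already for $k=3$. We then give a deterministic polynomial-time algorithm for arbitrary $k$, arbitrary $\tau$ and any number of groups. For $k$-median, $k$-means and every other fixed $L_p$ objective, it is exactly fair and has ratio $O(\log k)$. If the quotas may be lowered by a factor $1-\varepsilon$ and rounded down, the ratio is $O(\log(1/\varepsilon))$, independent of $k$, of $\tau$ and of the number of groups. For $k$-center we obtain exact fairness with a constant ratio.

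## 1 Introduction

Suppose a city must open $k$ schools and wants each to enrol a set share of every community, with short journeys. Gupta et al. (2021) formalized such requirements as *τ-ratio fairness*. Balance (Chierichetti et al., 2017) constrains the proportions inside a cluster. In contrast, τ-ratio fairness asks each of the $k$ clusters for an absolute number of points from each group.

Their algorithm FRAC$_{OE}$ computes unconstrained ("vanilla") centers and lets them pick points in round-robin order. They state a ratio of $2^{k-1}(\alpha+2)$, where $\alpha$ is the vanilla ratio, and name a ratio independent of $k$ as the immediate open question.

The order of picking is not the main obstacle, since for fixed centers the best fair assignment is a minimum-cost flow. The difficulty is to decide *how many* clusters each part of the data should hold. These numbers must be integers, they must sum to $k$, and they must suit all groups at once.

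### 1.1 Our Contribution

**Conceptual contribution.** We show that fair clustering does not reduce to fair assignment on the vanilla centers (Proposition 1). To our knowledge, this leaves the problem with no valid approximation guarantee. The reduction becomes correct if each vanilla center may be used any number of times (Lemma 2), and our algorithm chooses these multiplicities.

**Theoretical contributions.** Let $q_\ell$ be the number of points of group $\ell$ that every cluster must contain, and let $n$ be the number of points. We always return exactly $k$ clusters and compare with the best exactly fair clustering.

| Objective | Points of group $\ell$ per cluster | Ratio |
|---|---|---|
| $L_p$, fixed $p<\infty$ | $q_\ell$ | $O(\log k)$ |
| $L_p$, fixed $p<\infty$ | $\lfloor(1-\varepsilon)q_\ell\rfloor$ | $O(\log(1/\varepsilon))$ |
| $L_p$, fixed $p<\infty$ | $q_\ell-1$ | $O(\log\min\{k,2n/k\})$ |
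| $k$-center | $q_\ell$ | $O(1)$ |

The bounds hold in every metric, and none depends on the number of groups. After the vanilla step, the points are read only a constant number of times. We do not obtain a constant ratio together with exact fairness for finite $p$.

## 2 Related Work

**Pre-processing.** Fairlets (Chierichetti et al., 2017; Backurs et al., 2019) enforce proportions, and rely on unions of fair sets being fair. They do not ensure that all $k$ clusters are large.

**In-processing.** Tree embeddings give $O(\log k)$ for capacitated $k$-median (Adamczyk et al., 2019) and for pairwise fair $k$-median (Vakilian, 2026). Our exact result for $p=1$ is in this line. For pairwise fair $k$-means, Vakilian's bound on the squared cost is $O(k\log k)$. Our bound on the squared cost is $O(\log^2k)$.

For uniform capacitated $k$-median, Byrka et al. (2016) obtain $O(1/\varepsilon^2)$ with capacities exceeded by $1+\varepsilon$; see Dai and Li (2026) for recent work. This covers a single group with $\tau=1/k$, where all clusters have equal size, under a different relaxation. Rösner and Schmidt (2018) treat $k$-center with lower bounds for every group when fewer than $k$ clusters are allowed.

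**Post-processing.** Bera et al. (2019) reassign points to vanilla centers. This is valid for proportion constraints because a center may be left empty. When every point has many coincident copies, round-robin picking tends to the probabilistic serial rule. Charikar et al. (2026) show that this rule has exponential ratio in general metrics.

**Techniques.** We borrow the following tools.

- Filtering is from Charikar et al. (2002), and the pairing of hubs is from Charikar and Li (2012).
- Inequality (4) is a mixed-integer rounding inequality, close to those of Li (2017). We use it by round-or-cut (Carr et al., 2000).
- Lemma 5 is the ball-growing argument of Bartal (2004) and Fakcharoenphol et al. (2004).
- Stopping at the $N$-th nearest neighbour follows the local embeddings of Abraham et al. (2007).
- Passing points along a chain of centers is used for $k$-center by Khuller and Sussmann (2000). Lemma 9 is an $L_p$ form of this idea that tolerates congestion.

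## 3 Preliminaries

Let $X$ be a set of $n$ points in a metric $d$, partitioned into $m$ groups of sizes $n_1,\dots,n_m$. Let $k\ge2$ and $0\le\tau_\ell\le1/k$. Like Gupta et al., we take the quotas $q_\ell=\tau_\ell n_\ell$ to be integers.

We write $t_+=\max\{t,0\}$ and $f(S)=\sum_{v\in S}f(v)$. The exponent $p$ is a fixed positive integer or $\infty$, and constants in $O(\cdot)$ depend only on $p$.

**Definition 1 (Objective cost).** A clustering consists of centers $c_1,\dots,c_k$, which may coincide, and a map $\phi:X\to[k]$. Its cost is $\big(\sum_x d(x,c_{\phi(x)})^p\big)^{1/p}$, or the largest of these distances if $p=\infty$.

**Definition 2 (τ-ratio fair clustering).** A clustering is fair if each of its $k$ clusters contains at least $q_\ell$ points of each group $\ell$. The least cost of a fair clustering is $\mathrm{OPT}$.

**Proposition 1.** *For $k=3$, $\tau=1/3$ and $p<\infty$, there are instances of diameter $2$ with $\mathrm{OPT}\le2$ on which FRAC$_{OE}$ has arbitrarily large cost.*

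*Proof.* Take one group and an odd quota $q$. On the line, put $2q-1$ points at $0$, $q$ points at $1$, and one point at $2$. Centers $0,0,1$ give a fair clustering of cost $2$.

The vanilla optimum is zero, so any vanilla approximation returns centers $0,1,2$. In round-robin picking, the last two centers share the $q+1$ points at $1$ and $2$ equally. Each then takes $(q-1)/2$ points from $0$. Wherever the centers are moved afterwards, the $p$-th power of the cost is at least $2^{1-p}(q-1)$. ∎

The gap in Lemma 1 of Gupta et al. is that a vanilla center receives no points if it is nearest to no optimal center. We repair the reduction as follows.

Run a polynomial-time vanilla algorithm with ratio $\alpha=O(1)$ (Gupta and Tangwongsan, 2008; Gonzalez, 1985), and move each point $x$ to its center $\pi(x)$. Call the occupied centers *sites*. They form a set $V$ with $|V|\le k$. Let $n_\ell(u)$ count the points of group $\ell$ at site $u$, and let $n(u)=\sum_\ell n_\ell(u)$. Let $\mathrm{OPT}_V$ be the fair optimum of the moved points with centers in $V$, repetitions allowed.

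**Lemma 2.** *We have $\mathrm{OPT}_V\le2(\alpha+1)\mathrm{OPT}$. Moving the points back adds at most $\alpha\,\mathrm{OPT}$ to the cost of any clustering.*

*Proof.* Replace each optimal center $c$ by its nearest site $v$. For $x$ in its cluster,
$$d(\pi(x),v)\le2d(\pi(x),c)\le2d(\pi(x),x)+2d(x,c).$$
The vanilla cost is at most $\alpha\,\mathrm{OPT}$, so both claims follow from Minkowski's inequality. ∎

From now on all points lie at sites.

## 4 Fair Clustering by Rounding Multiplicities

Let $p<\infty$ and write $\lambda(u,v)=d(u,v)^p$. We use three kinds of nonnegative variables:

- $y(v)$ is the number of centers at $v$.
- $x^\ell_{uv}$ is the number of points of group $\ell$ at $u$ that count towards quotas at $v$.
- $z_{uv}$ indicates that $v$ is the nearest open site to $u$.

For a budget $\Lambda$, the constraints are
$$y(V)=k,\qquad \sum_u x^\ell_{uv}=q_\ell\, y(v),\qquad \sum_v x^\ell_{uv}\le n_\ell(u),\tag{1}$$
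$$\sum_v z_{uv}=1,\qquad z_{uv}\le y(v),\tag{2}$$
$$\sum_{u,v}\lambda(u,v)\Big(n(u)z_{uv}+\sum_\ell x^\ell_{uv}\Big)\le\Lambda.\tag{3}$$

If $S\subseteq V$ holds $t$ centers, it must import at least $(q_\ell t-n_\ell(S))_+$ points of group $\ell$. Let $g_{\ell,S}$ agree with this function at integers $t$ and be linear between consecutive integers. It is convex, so the constraints
$$\sum_{u\notin S,\ v\in S}x^\ell_{uv}\ \ge\ g_{\ell,S}(y(S))\qquad\text{for all }\ell,S\tag{4}$$
are equivalent to linear inequalities. An optimal fair clustering satisfies (1)–(4) whenever $\Lambda\ge2\,\mathrm{OPT}_V^p$.

The algorithm takes $\varepsilon\in[0,1/3]$. Put $N=k$ if $\varepsilon=0$, and $N=\min\{k,\lceil2/\varepsilon\rceil+2\}$ otherwise.

**Algorithm 1.**

1. Compute the sites and the counts $n_\ell(u)$.
2. Try $\Lambda=0$, then the least positive value of $\lambda$, and then keep doubling. For each $\Lambda$, run the ellipsoid method on (1)–(4). At a point satisfying (1)–(3):
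   - Compute the *hubs* of Lemma 4 and the *blocks* of Lemmas 5 and 6.
   - If (4) fails for some block and group, give the violated inequality to the ellipsoid method.
   - Otherwise accept the point and go to step 3.
3. Write $y$, merged onto the hubs, as a convex combination of integer vectors $b$ (Lemma 7).
4. For each $b$, open $b(h)$ centers at each hub $h$. Give every center $\lfloor(1-\varepsilon)q_\ell\rfloor$ points of each group by a minimum-cost flow. Send all other points to their nearest centers.
5. Return the cheapest of these clusterings.

Only valid inequalities are generated. Hence step 2 accepts a point with $\Lambda\le4\,\mathrm{OPT}_V^p$.

## 5 Theoretical Results

### 5.1 Guarantees for finite $p$ and general τ

**Theorem 3.** *Algorithm 1 returns $k$ clusters, each containing at least $\lfloor(1-\varepsilon)q_\ell\rfloor$ points of every group $\ell$. Its cost is*
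$$O\big(\log\min\{k,1/\varepsilon\}\big)\cdot\mathrm{OPT}.$$
*In particular, $\varepsilon=0$ gives exact fairness with ratio $O(\log k)$. Beyond the vanilla step, the algorithm takes $O(n)$ time plus a polynomial in $k$, $m$ and the bit length of the numbers.*

We round $y$ so that the number of centers in each block changes by less than one. Inequality (4) shows that the linear program has already paid for the expected shortage of each group in each block. We then fill the shortages by relaying points from hub to hub.

#### Hubs

**Lemma 4.** *Given a solution of (1)–(3), we can compute a set $H\subseteq V$ of hubs and disjoint pairs of hubs with the following properties. Merge each site into its nearest hub, adding up $y$, $x^\ell$ and $n_\ell$.*

*(a) Every hub has $y(h)\ge1/2$.*

*(b) Moving the points to their hubs has total $\lambda$-cost $O(\Lambda)$. So do the merged flows $x^\ell$, summed over all groups.*

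*(c) Let $b$ be a random integer vector on $H$ with mean $y$. Suppose $b(S)\in\{\lfloor y(S)\rfloor,\lceil y(S)\rceil\}$ whenever $S$ is a single hub or one of the pairs. Then*
$$\mathbb E\sum_{u\in V}n(u)\,d(u,\operatorname{supp}b)^p=O(\Lambda).$$

*Proof.* Let $a_u=(\sum_vz_{uv}\lambda(u,v))^{1/p}$, so that $\sum_un(u)a_u^p\le\Lambda$. Scan the sites by increasing $a_u$. Make $u$ a hub unless an earlier hub lies within distance $4a_u$. Let $\sigma(u)$ be the hub nearest to $u$.

(a) Distinct hubs $h,h'$ are more than $4\max\{a_h,a_{h'}\}$ apart. By Markov's inequality and (2), the sites within $2a_h$ of $h$ have $y$-value at least $1/2$ in total. All of them merge into $h$.

(b) We have $d(u,\sigma(u))\le4a_u$ and
$$d(\sigma(u),\sigma(v))\le2d(\sigma(u),v)\le2d(u,v)+8a_u.$$
Sum the $p$-th powers, using $\sum_{\ell,v}x^\ell_{uv}\le n(u)$.

(c) This is immediate if there is one hub. Otherwise, repeatedly pair the two closest unpaired hubs. By (a), every pair receives a center.

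Let $h'$ be the nearest other hub to $h$, at distance $D$. The first of $h,h'$ to be paired is paired at distance at most $D$. So there is always a center within $2D$ of $h$.

Sites not merged into $h$ are at distance at least $D/2$ from $h$, and they carry at least $1-y(h)$ of the mass $z_{h\,\cdot}$. Hence
$$\Pr[b(h)=0]=(1-y(h))_+\le(2a_h/D)^p,$$
and therefore $\mathbb E\,d(h,\operatorname{supp}b)^p\le(4a_h)^p$. Finally, every site $u$ is within $4a_u$ of a hub $h$ with $a_h\le a_u$. ∎

We now work on $H$. A set of hubs stands for the set of sites merged into it, so (4) keeps its meaning. For distinct hubs put
$$w(u,v)=\sum_\ell(x^\ell_{uv}+x^\ell_{vu}).$$
Let $w(\partial S)$ be the weight between $S$ and $H\setminus S$. Let $\Lambda(S)$ be the sum of $w\lambda$ over pairs inside $S$. By Lemma 4(b), $\Lambda(H)=O(\Lambda)$.

#### Blocks

Let $G[S]$ be the complete graph on $S$ with edge lengths $\lambda$. For $p>1$, a path of short edges can be much shorter than the direct edge.

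A *block of level $R$*, where $R$ is a power of two, is a set $P\subseteq H$ with a *root* from which every hub of $P$ is within distance $R$ in $G[P]$. We write $R_P$ for the level and fix a shortest-path tree $T_P$ of $G[P]$ from the root.

**Lemma 5.** *Let $S$ be a block with at most $N$ hubs. We can split it recursively down to single hubs, each block of level $R$ into children of level $R/2$, so that*
$$\sum_P R_P\cdot(\text{weight between different children of }P)\le36\ln(2N)\,\Lambda(S).$$

*Proof.* Let $s=\Lambda(S)/N$. If this is zero, take $s=1$; all weights inside $S$ then vanish and the bound is trivial. Define
$$\operatorname{vol}(P)=s|P|+\Lambda(P),\qquad \nu(u)=s+\sum_{v\in S\setminus\{u\}}w(u,v)\lambda(u,v).$$

To split a block $P$ of level $R$, start with $U=P$ and remove balls until $U$ is empty. Let $B_v(t)$ be the ball of radius $t$ about $v$ in $G[U]$. Let $\operatorname{cut}_v(t)$ be the weight between this ball and the rest of $U$. Put
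$$\Phi_v(t)=\operatorname{vol}(B_v(t))+\sum_{a\in B_v(t),\ c\in U\setminus B_v(t)}w(a,c)\big(t-\operatorname{dist}_{G[U]}(v,a)\big).\tag{5}$$
The last factor is less than $\lambda(a,c)$. So $\Phi_v$ is nondecreasing, and $\Phi_v(t)\le\min\{\operatorname{vol}(P),\nu(B_v(t))\}$. Its derivative is $\operatorname{cut}_v(t)$ at all but finitely many $t$.

Choose $v\in U$ maximizing $\Phi_v(R/4)$. Integrating $\Phi_v'/\Phi_v$ over $[R/4,R/2]$ shows that some $t$ in this interval satisfies
$$R\operatorname{cut}_v(t)\le4\,\nu(B_v(t))\ln\frac{\operatorname{vol}(P)}{\Phi_v(R/4)}.$$
Make $B_v(t)$ a child with root $v$, and remove it from $U$.

Let $P_R(u)$ be the block of level $R$ containing $u$, where a single hub counts as its own child. For $u\in B_v(t)$ we have $P_{R/8}(u)\subseteq B_u(R/4)$. Hence
$$\Phi_v(R/4)\ge\Phi_u(R/4)\ge\operatorname{vol}(P_{R/8}(u)).$$
The sum in the lemma is therefore at most
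$$4\sum_{u\in S}\nu(u)\sum_R\ln\frac{\operatorname{vol}(P_R(u))}{\operatorname{vol}(P_{R/8}(u))}\le12\,\nu(S)\ln\frac{\operatorname{vol}(S)}s.$$
Now use $\nu(S)\le3\Lambda(S)$ and $\operatorname{vol}(S)\le2\Lambda(S)$. ∎

If $|H|\le N$, we take $H$ itself as the only *top block*. This always happens when $\varepsilon=0$.

Otherwise $N=\lceil2/\varepsilon\rceil+2$, and we first cut $H$ into small pieces. Let $\rho$ be the distance in $G[H]$. Let $r(v)>0$ be the least radius at which the closed $\rho$-ball about $v$ contains at least $N$ hubs. Note that $|r(u)-r(v)|\le\rho(u,v)$.

**Lemma 6.** *If $|H|>N$, we can partition $H$ into top blocks $S$ with*
$$\sum_SR_S\,w(\partial S)=O(\log N)\,\Lambda.$$
*A top block with root $v$ has radius at most $r(v)/4$, and hence fewer than $N$ hubs. Its level lies in $[r(v),2r(v))$.*

*Proof.* Let $\nu_0(u)=\sum_{v\ne u}w(u,v)\lambda(u,v)$. Start with $U=H$, and repeatedly take the $v\in U$ with the largest $r(v)$. Put
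$$s_v=\frac1N\,\nu_0\big(\{u:\rho(u,v)\le r(v)/4\}\big).$$
Use (5) with $\operatorname{vol}(B)$ replaced by $s_v+\Lambda(B)$. On $[0,r(v)/4]$ this function lies between $s_v$ and $(N+1)s_v$. So some $t$ in this interval satisfies
$$r(v)\operatorname{cut}_v(t)\le4\ln(N+1)\,\big(s_v+\nu_0(B_v(t))\big).$$
If $s_v=0$, the cut is zero and this holds as well. Remove $B_v(t)$ as a top block.

If $\rho(u,v)\le r(v)/4$, then $\rho(u,v)\le r(u)/3$. Thus each $u$ contributes to fewer than $N$ of the numbers $s_v$, and $\sum_vs_v\le\nu_0(H)=2\Lambda(H)$.

A pair of hubs in different top blocks is counted in the cut of the earlier block, whose level is at least that of the later one. Summing proves the lemma. ∎

Apply Lemma 5 to every top block. Levels halve along each chain of blocks, so a separated pair is charged, up to a constant, only at the largest level that separates it. Therefore
$$\sum_{\text{all blocks }Q}R_Q\,w(\partial Q)=O(\log N)\,\Lambda.\tag{6}$$

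When $|H|>N$, we also group the top blocks. Scan the hubs by increasing $r$, and make $v$ an *anchor* unless an earlier anchor lies within $\rho$-distance $6r(v)$. Grow a shortest-path forest of $G[H]$ from the anchors. Every hub $v$ is then within $6r(v)$ of the anchor of its tree.

The *region* of an anchor $a$ consists of the top blocks whose roots lie in its tree. Regions have two properties.

- **(R1)** Every top block in the region has level at least $r(a)/7$. Indeed, its root $v$ satisfies $r(a)\le r(v)+\rho(a,v)\le7r(v)$.
- **(R2)** The top blocks of level at most $6r(a)$ in the region contain at least $N$ hubs in total. To see this, suppose a top block with root $v$ meets the ball of radius $r(a)$ about $a$. Then $\rho(a,v)\le r(a)+r(v)/4$, which gives $\rho(a,v)\le\frac53r(a)$ and $r(v)\le\frac83r(a)$. Other anchors are more than $6r(a)$ from $a$. So the block lies in the region of $a$, and its level is below $6r(a)$.

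#### Rounding

Order the children of each block $P$ by the depth-first order of their roots in $T_P$. Order the top blocks of each region by increasing level, breaking ties by the depth-first order of their roots in the anchor's tree.

Let $\mathcal L$ consist of all blocks and all unions of initial segments of these orders. This family is laminar.

**Lemma 7.** *In polynomial time we can write $y$ as the mean of a distribution over integer vectors $b\ge0$ with $b(H)=k$, such that*
$$b(S)\in\{\lfloor y(S)\rfloor,\lceil y(S)\rceil\}$$
*for every $S\in\mathcal L$ and every pair $S$ of Lemma 4.*

*Proof.* The incidence matrix of the union of two laminar families is totally unimodular (Edmonds, 1970). So the constraints $\lfloor y(S)\rfloor\le b(S)\le\lceil y(S)\rceil$, for these sets and for $S=H$, define an integral polytope. It contains $y$, and we decompose $y$ into its vertices. ∎

Fix a group $\ell$ with $q_\ell\ge1$, and measure its points in units of $q_\ell$. After they are moved according to $x^\ell$, let $\mu(h)$ be the amount at hub $h$. By (1), $\mu(h)\ge y(h)\ge1/2$.

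The *shortage* of a block is $\operatorname{sh}(Q)=(b(Q)-\mu(Q))_+$. Let $\mathrm{in}_\ell(Q)$ and $\mathrm{out}_\ell(Q)$ be the $x^\ell$-flow into and out of $Q$. Then
$$q_\ell\operatorname{sh}(Q)\le(q_\ell\,b(Q)-n_\ell(Q))_++\mathrm{out}_\ell(Q).$$
By Lemma 7, the first term has expectation exactly $g_{\ell,Q}(y(Q))$. The accepted point satisfies (4) for $Q$, so
$$q_\ell\,\mathbb E\operatorname{sh}(Q)\le\mathrm{in}_\ell(Q)+\mathrm{out}_\ell(Q).\tag{7}$$
Summed over all groups, the right side is at most $w(\partial Q)$. This is why the number of groups does not enter the ratio.

#### Filling the shortages

**Lemma 8.** *Fix the group and the vector $b$. There is a system of walks on $H$, each with a mass and a level, with the following properties.*

*(a) Moving each mass from the start of its walk to its end turns $\mu$ into a vector $\mu'\ge(1-\varepsilon)b$. The mass starting at $h$ is at most $\mu(h)$.*

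*(b) A walk of level $R$ has $\lambda$-length $O(R)$ and at most $M=O(N^2)$ steps.*

*(c) For each hub and each level, the visits to that hub by walks of that level have total mass $O(1)$.*

*(d) The sum of mass times level is at most $2\sum_QR_Q\operatorname{sh}(Q)$.*

*Proof.* We use one fact about a sequence of reals $e_i$. Lay the positive parts end to end on a half-line, do the same with the negative parts, and match equal positions. The mass matched across the gap after index $i$ is then at most the absolute value of the sum up to index $i$.

*Inside the top blocks.* We process blocks from the bottom up. After $Q$ is processed, its unmet demand is $\operatorname{sh}(Q)$ and its unused supply is $(\mu(Q)-b(Q))_+$. This holds initially for single hubs.

Let $P$ have ordered children $Q_i$, and put $e_i=b(Q_i)-y(Q_i)$. Every prefix sum lies in $(-1,1)$ by Lemma 7. Since $\mu\ge y$, child $Q_i$ has unmet demand at most $(e_i)_+$ and unused supply at least $(-e_i)_+$.

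Use the matching above, keeping only the part that serves unmet demand. Less than one unit of demand remains. Serve as much of it as possible from any unused supply in $P$. This restores the invariant.

At most $2$ units cross any gap of the order. So at most $4$ units pass between an interval of children and the other children.

Give these transfers level $R_P$. Route each one up the giving child's tree to its root, along $T_P$ to the receiving child's root, and down that child's tree. Delete the highest vertex of the part in $T_P$, unless it is one of the two roots. This merges two steps and multiplies their total length by at most $2^{p-1}$. So (b) holds.

Visits inside a child's tree have mass at most $4$ per hub. Any other visit to a hub $h$ belongs to a transfer with exactly one of its two roots in the subtree of $h$ in $T_P$. The children rooted in that subtree form an interval. So these visits also have mass at most $4$, and (c) holds.

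If $H$ is the only top block, all demand is now met, because $\mu(H)\ge k=b(H)$.

*Between top blocks.* Otherwise, consider the region of an anchor $a$. By (R2) and Lemma 7, its top blocks of level at most $6r(a)$ hold at least $\lfloor N/2\rfloor\ge1/\varepsilon$ centers. Form a *reserve* of one unit by taking at most $\varepsilon b(h)$ from each hub $h$ in these blocks.

Put the reserve first in the order, with $e_0=-1$, and let $e_i=b(Q_i)-y(Q_i)$ for the top blocks. All prefix sums lie in $(-2,0)$. The matching therefore serves all unmet demand from earlier positions, and less than $2$ units cross any gap.

Give each transfer the level $R$ of its receiving block. The giving block has level at most $R$ or, for the reserve, at most $42R$ by (R1). Route the transfer as before, using the anchor's tree for the middle part. Its length is $O(R)$.

In one region, the level-$R$ transfers from the reserve or from lower levels have total mass below $2$. The remaining level-$R$ transfers run between blocks of level $R$, and the interval argument applies to them. Each hub lies in one top block and one anchor's tree, so (c) follows.

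It remains to limit the number of steps. Let $u_0,u_1,\dots$ be a path from a block's root towards the anchor, and put $\delta_j=\rho(u_j,a)$. Whenever $u_{j+N}$ exists,
$$\delta_j\le6r(u_j)\le6(\delta_j-\delta_{j+N}),$$
so $\delta_{j+N}\le\frac56\delta_j$. The steps after the first $N^2$ therefore have total $d$-length at most
$$N\sum_{i\ge N}\big((5/6)^i\delta_0\big)^{1/p}=O(R^{1/p}).$$
On each side of the highest vertex, replace these steps by one direct step, which has $\lambda$-length $O(R)$. This gives (b) and creates no new visits.

Finally we check (a) and (d). Only the reserve leaves a hub below $b(h)$, so $\mu'\ge(1-\varepsilon)b$. A hub with $\mu(h)\ge b(h)$ sends at most $\mu(h)-b(h)+\varepsilon b(h)\le\mu(h)$. Any other hub sends at most
$$\varepsilon b(h)\le\varepsilon(\mu(h)+1)\le\mu(h),$$
since $\varepsilon\le1/3$ and $\mu(h)\ge1/2$. Each block $Q$ receives at most $\operatorname{sh}(Q)$ when its parent or region is processed, at level at most $2R_Q$. This gives (d). ∎

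For $p=1$, we could now send each mass directly to the end of its walk. For $p>1$, that may cost far more than the length of the walk. Instead, a hub on the walk keeps the arriving points and forwards some of its own. A hub may hold only half a unit, so it has to ration this service.

Let $W_p(\mu,\mu')$ be the $p$-th root of the least $\lambda$-cost of transporting $\mu$ to $\mu'$ directly. This is the Wasserstein distance, which obeys the triangle inequality.

**Lemma 9.** *For the walks of Lemma 8,*
$$W_p(\mu,\mu')^p=O(\log^{p-1}N)\sum_QR_Q\operatorname{sh}(Q).$$

*Proof.* The case $p=1$ follows from (b) and (d), so let $p>1$.

For each step of a level-$R$ walk, round $\max\{\lambda(\text{step}),R/M\}$ up to a power of two, and call this the step's *size*. The sizes along a walk sum to $O(R)$.

Let $F_{h,s}$ be the total mass of steps of size $2^s$ that arrive at $h$. Only $O(\log M)$ levels have steps of a given size. By (c), $F_{h,s}\le T$ for some $T=O(\log N)$. Put
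$$E_h=\sum_sF_{h,s}2^s,\qquad A_h=\sum_sF_{h,s}2^{s/p}.$$
By (d), $\sum_hE_h=O\big(\sum_QR_Q\operatorname{sh}(Q)\big)$.

Each term of $A_h$ is at most $\min\{T2^{s/p},\,E_h2^{-s(1-1/p)}\}$. Summing two geometric series gives
$$A_h^p=O(T^{p-1}E_h).\tag{8}$$

Give a step of size $2^s$ arriving at $h$ the probability
$$\theta=\min\{1,\ 2^{s/p}/(2A_h)\}.$$
On each walk, lay these probabilities end to end and choose a uniformly random translate of the integers. Make the end of a step a *stop* if its interval contains a point of the translate. The two ends of the walk are always stops.

Each intermediate visit becomes a stop with its probability $\theta$. So the expected mass of intermediate stops at any hub is at most $1/2$.

Between consecutive stops, the probabilities sum to at most $2$. If the steps there have $d$-lengths $d_i$, Hölder's inequality gives
$$\Big(\sum_id_i\Big)^p\le2^{p-1}\sum_i\frac{d_i^p}{\theta_i^{p-1}}.$$

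Let $\Gamma$ be the plan that sends each walk's mass directly from every stop to the next, averaged over the translates. Its net effect is $\mu'-\mu$. It sends at most $\mu(h)+1/2\le2\mu(h)$ out of each hub $h$. By (8), its cost $E$ satisfies
$$E\le2^{p-1}\sum_h\big(E_h+2^{p-1}A_h^p\big)=O(T^{p-1})\sum_hE_h.$$

Apply $2^{-j}\Gamma$ in round $j=1,2,\dots$. Before round $j$, the current vector is
$$2^{1-j}\mu+(1-2^{1-j})\mu'\ \ge\ 2^{1-j}\mu.$$
Thus every hub already holds what it must send in that round. The vectors converge to $\mu'$, so
$$W_p(\mu,\mu')\le\sum_{j\ge1}(2^{-j}E)^{1/p}=O(E^{1/p}).\qquad∎$$

*Proof of Theorem 3.* Draw $b$ as in Lemma 7. Move the points of each group in three stages: from sites to hubs, then according to $x^\ell$, and then from $\mu$ to $\mu'$.

The first two stages have total $\lambda$-cost $O(\Lambda)$ by Lemma 4(b). For the third, multiply Lemma 9 by $q_\ell$, sum over the groups, and apply (7) and (6). Its expected cost is
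$$O(\log^{p-1}N)\sum_QR_Q\,w(\partial Q)=O(\log^pN)\,\Lambda.$$

By Minkowski's inequality, the three stages compose to a fractional assignment with expected $\lambda$-cost $O(\log^pN)\Lambda$. It gives every center at least $(1-\varepsilon)q_\ell$ points of group $\ell$.

The flows in step 4 have integer supplies and demands, so they have integral optima of no greater cost. By Lemma 4(c), the remaining points cost $O(\Lambda)$ in expectation. Some $b$ in the decomposition therefore gives a clustering of cost
$$O(\log N)\,\Lambda^{1/p}=O(\log N)\,\mathrm{OPT}_V.$$
Lemma 2 transfers this bound to the original points.

Steps 2–5 choose the clustering using only the counts and the distances between at most $k$ sites. The number of levels is polynomial in the bit length. Each radius in Lemmas 5 and 6 is found by comparing at most $k$ balls. Counting and labelling the original points takes $O(n)$ further time. ∎

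**Corollary 10.** *There is a polynomial-time $O(\log\min\{k,2n/k\})$-approximation in which every cluster misses each quota by at most one point.*

*Proof.* Take $\varepsilon=k/(3n)$, so that $\varepsilon q_\ell<1$ for every $\ell$. ∎

For $p=1$, the analysis of the relaxation is tight.

**Proposition 11.** *For $p=1$ and infinitely many $k$, there is an instance with one group for which (1)–(4) is feasible with $\Lambda=O(\mathrm{OPT}_V/\log k)$.*

*Proof.* Let $V$ be a 3-regular expander on $k-1$ vertices, with its path metric. Put $k$ points at each vertex and let $q=k-1$, so that $\tau=1/k$.

Set $y(v)=1+1/q$ and $z_{vv}=1$. Put a constant flow $c$ in both directions of each edge, and set $x_{vv}=k-3c$. The right side of (4) is $|S|(1-|S|/q)$. So (4) holds when $c$ is the reciprocal of the edge expansion, and we may take $\Lambda=3cq$.

In a fair clustering, every cluster has exactly $q$ points. Let $W$ be the set of sites with at least two centers. At least $|W|-1$ sites have no center. If $|W|>\sqrt k$, the cost is therefore $\Omega(k^{3/2})$.

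Otherwise, at least half the sites are at distance $\Omega(\log k)$ from $W$. Every site outside $W$ has a net export of at least one point. So the cost is at least $\sum_vd(v,W)=\Omega(k\log k)$. ∎

### 5.2 Guarantees for $k$-center

**Theorem 12.** *For $p=\infty$, an exactly fair clustering into $k$ clusters with cost $O(\mathrm{OPT})$ can be computed in polynomial time.*

*Proof.* Guess $R=\mathrm{OPT}_V$ among the distances between sites, and join sites at distance at most $R$. For each component $K$ and each $t\in[k]$, test whether (1) and (2) are feasible on $K$ with $y(K)=t$, using only pairs at distance at most $R$.

By dynamic programming, choose feasible values $t_K$ that sum to $k$. They exist because no optimal cluster meets two components.

In each component, take as hubs a maximal set of sites at pairwise distance more than $2R$. Merge every site into its nearest hub, which is within $2R$. By (2), every hub has $y(h)\ge1$.

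Joining hubs at distance at most $5R$ gives a connected graph. The cube of a connected graph has a Hamiltonian path (Sekanina, 1960). So we can order the hubs with consecutive distances at most $15R$.

Lay the values $y(h)$ out in this order as half-open intervals partitioning $(0,t_K]$. Put the $j$-th center at the hub whose interval contains $j$. Every hub receives a center.

The unit $(j-1,j]$ meets at most that hub's interval and the preceding one. The points that $x^\ell$ sends to this unit therefore give center $j$ exactly $q_\ell$ points of group $\ell$, fractionally, within distance $R+2R+15R$. Flow integrality gives an integral assignment with the same radius. Every other point has a center within $2R$.

The cost is at most $18\,\mathrm{OPT}_V$, and Lemma 2 completes the proof. ∎

## 6 Discussion

Vanilla centers do suffice for τ-ratio fair clustering once their multiplicities are chosen with the quotas in mind. The ratio is logarithmic under exact fairness. It becomes independent of $k$ for $k$-center, and for every fixed $p$ once the quotas are relaxed by a fixed percentage.

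Two questions remain. The first is whether exact fairness admits a constant ratio for finite $p$ and general $\tau$. By Proposition 11, this would need a stronger relaxation or a different method. The second is whether the factor $\log^{p-1}N$ in Lemma 9 can be removed, which would improve the ratio to $O((\log\min\{k,1/\varepsilon\})^{1/p})$. We have not evaluated the algorithms experimentally.

## References

- Abraham, Bartal, Neiman (2007). Local embeddings of metric spaces. STOC.
- Adamczyk, Byrka, Marcinkowski, Meesum, Włodarczyk (2019). Constant-factor FPT approximation for capacitated k-median. ESA.
- Backurs, Indyk, Onak, Schieber, Vakilian, Wagner (2019). Scalable fair clustering. ICML.
- Bartal (2004). Graph decomposition lemmas and their role in metric embedding methods. ESA.
- Bera, Chakrabarty, Flores, Negahbani (2019). Fair algorithms for clustering. NeurIPS.
- Byrka, Rybicki, Uniyal (2016). An approximation algorithm for uniform capacitated k-median problem with 1+ε capacity violation. IPCO.
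- Carr, Fleischer, Leung, Phillips (2000). Strengthening integrality gaps for capacitated network design and covering problems. SODA.
- Charikar, Guha, Tardos, Shmoys (2002). A constant-factor approximation algorithm for the k-median problem. JCSS.
- Charikar, Haqi, Hastings, Huang, Ramakrishnan (2026). Sublinear metric distortion for matching. arXiv:2611.05777.
- Charikar, Li (2012). A dependent LP-rounding approach for the k-median problem. ICALP.
- Chierichetti, Kumar, Lattanzi, Vassilvitskii (2017). Fair clustering through fairlets. NeurIPS.
- Dai, Li (2026). Simpler algorithms for capacitated k-median with (1+ε)-violations using new inequalities. arXiv:2610.23348.
- Edmonds (1970). Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*.
- Fakcharoenphol, Rao, Talwar (2004). A tight bound on approximating arbitrary metrics by tree metrics. JCSS.
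- Gonzalez (1985). Clustering to minimize the maximum intercluster distance. Theoretical Computer Science.
- Gupta, Ghalme, Krishnan, Jain (2021). Efficient algorithms for fair clustering with a new fairness notion. arXiv:2109.00708.
- Gupta, Tangwongsan (2008). Simpler analyses of local search algorithms for facility location. arXiv:0809.2554.
- Khuller, Sussmann (2000). The capacitated k-center problem. SIAM Journal on Discrete Mathematics.
- Li (2017). On uniform capacitated k-median beyond the natural LP relaxation. ACM Transactions on Algorithms.
- Rösner, Schmidt (2018). Privacy preserving clustering with constraints. ICALP.
- Sekanina (1960). On an ordering of the set of vertices of a connected graph. Publ. Fac. Sci. Univ. Brno.
- Vakilian (2026). Tight approximations for pairwise fair clustering via scalar repair on tree embeddings. arXiv:2611.40409.
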